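# Feasible Sets on Which the Extragradient Algorithm with an Unprojected Predictor Converges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh and Linh proposed an extragradient algorithm whose predictor is not projected. Their convergence theorem rests on a condition that forces the cost mapping to vanish at a feasible point. We remove this condition when the constraint enters through the projection onto a compact convex set $C\subset\mathbb R^m$, as it does in their experiments. We prove that the iterates converge for every pseudomonotone Lipschitz mapping and all small steps (how small depends on the problem) if and only if the centre of each two-dimensional disc of radius $r$ in $C$ lies at depth at least $\kappa r^2$, for some $\kappa>0$. The limit solves the variational inequality up to an error of the order of the step. Ellipsoids, planar sets and some bodies with ruled boundary satisfy the criterion. Three-dimensional polytopes and the $\ell_4$ ball in $\mathbb R^3$ do not. On the sets that satisfy it, the plain gradient projection algorithm with a small constant step converges to an exact solution for every pseudomonotone Lipschitz mapping without zeros in $C$.

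Keywords: Variational inequality, pseudomonotonicity, extragradient algorithm, gradient projection algorithm, area contraction.

## 1. Introduction

Throughout, $C\subset\mathbb R^m$ is a nonempty compact convex set and $P_C$ is the projection onto it. For $A:\mathbb R^m\to\mathbb R^m$, we consider the variational inequality

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1}$$

The gradient projection algorithm for (1) is

$$x^{k+1}=P_C(x^k-\lambda Ax^k). \tag{2}$$

A rotation of the plane shows that monotonicity of $A$ is not enough for its convergence. Korpelevich [1] repaired this by evaluating $A$ at a projected predictor:

$$x^{k+1}=P_C\big(x^k-\lambda A(P_C(x^k-\lambda Ax^k))\big). \tag{3}$$

Dinh and Linh [2] adapted (3) to the fixed point set of a nonexpansive mapping $T$. They deleted the inner projection and replaced the outer one by $\frac12(I+T)$. Their two experiments use $T=2P_C-I$, once with a polytope and once with an ellipsoid. For this $T$ and a small initial step, their first algorithm reads

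$$y^{k+1}=x^k-\lambda Ax^k,\qquad x^{k+1}=P_C(x^k-\lambda Ay^{k+1}). \tag{4}$$

They prove convergence for pseudomonotone Lipschitz $A$ under a condition taken from [3], namely that $\langle Ay^k,z-y^k\rangle\le0$ for all solutions $z$ and all large $k$. Estimate (16) of [2] then yields $Ax^k\to0$. The theorem therefore covers only problems in which $A$ vanishes at a feasible point, as it does in both experiments. This suggests our question. *When the constraint is active, does (4) converge at all, and does it matter whether $C$ is the polytope or the ellipsoid?*

The theory of nonexpansive mappings does not decide this, because Gorbunov, Loizou and Gidel [4] showed that $I-\lambda A(I-\lambda A)$ can be expansive for monotone $A$. A version of (4) on a subspace occurs in meta-learning, where [5] proves convergence to a neighbourhood. The closest positive results concern strongly convex sets. The projection onto such a set is a strict contraction at a positive distance from the set, and this gives convergence of (2) for nonvanishing gradients; see Balashov and Golubev [6] and Veliov and Vuong [7].

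We show that the exact condition on $C$ is strong convexity with chords replaced by two-dimensional discs. If it holds, (4) converges for every pseudomonotone Lipschitz $A$ and all small $\lambda$, in general to an approximate solution. If it fails, one monotone Lipschitz mapping makes (4) fail to converge for arbitrarily small steps. The positive result also applies to (2) when $A$ has no zero in $C$. It thus extends the convergence assertion of [6, 7], without a rate, to pseudomonotone mappings and to sets that need not even be strictly convex.

On these sets the projection contracts areas, although it may preserve lengths. That area contraction can force convergence is an idea of Smith [8] and of Li and Muldowney [9], who treat smooth flows using the closing lemma. Our system is discrete, noninvertible and only Lipschitz, so we argue differently. Stokes' formula shows that the squared increments are summable, and a rigidity lemma then excludes a continuum of cluster points.

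Section 2 contains the tools, Section 3 the characterization, and Section 4 the examples.

## 2. Preliminaries

We write $P=P_C$, and $B(c,r)$ denotes a closed ball. A mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in\mathbb R^m$. It is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ always implies $\langle Ax,x-y\rangle\ge0$.

A *disc* with centre $c$ and radius $r$ is a set $B(c,r)\cap(c+V)$, where $V$ is a two-dimensional subspace. We call a closed convex set *disc-strongly convex*, with modulus $\kappa>0$, if it contains $B(c,\kappa r^2)$ whenever it contains a disc with centre $c$ and radius $r$.

For a Lipschitz map $F$, the Clarke Jacobian $\partial F(x)$ is the convex hull of all limits of derivatives $DF(x_j)$ with $x_j\to x$ [10]. We write $\|v\wedge w\|$ for the area of the parallelogram spanned by $v$ and $w$.

**Lemma 2.1.** *Let $F:\mathbb R^m\to\mathbb R^m$ be Lipschitz. If $\sigma$ and $F\circ\sigma$ are differentiable at $s\in\mathbb R^p$, then $D(F\circ\sigma)(s)=H\,D\sigma(s)$ for some $H\in\partial F(\sigma(s))$.*

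*Proof.* Replacing $\sigma$ by its affine approximation changes neither derivative. Let $F_r$ be a mollification of $F$ at scale $r^2$. The mean of $D(F_r\circ\sigma)$ over $B(s,r)$ is $H_rD\sigma(s)$, where $H_r$ is an average of derivatives of $F$ at points within $O(r)$ of $\sigma(s)$. By the divergence theorem, this mean tends to $D(F\circ\sigma)(s)$ as $r\to0$. Take for $H$ a cluster point of $H_r$. ∎

The next lemma quantifies a known first-order condition [11].

**Lemma 2.2.** *Let $A$ be pseudomonotone and $L$-Lipschitz. If $Ay\ne0$ and $M\in\partial A(y)$, then*

$$\langle Mv,v\rangle\ge-2L\|v\|\,\frac{|\langle Ay,v\rangle|}{\|Ay\|}\qquad\forall v\in\mathbb R^m.$$

*Proof.* The inequality passes to limits and convex combinations, so let $M=DA(y)$. Write $v=w+v'$ with $w\perp Ay$ and $v'$ parallel to $Ay$. Pseudomonotonicity gives $\langle A(y+tw),w\rangle\ge0$ for $t>0$, so $\langle Mw,w\rangle\ge0$. Hence $\langle Mv,v\rangle\ge\langle Mv',w\rangle+\langle Mv,v'\rangle\ge-2L\|v\|\|v'\|$. ∎

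**Lemma 2.3.** *Let $H\in\partial P(z)$ and $d=\|z-Pz\|$. Then $H$ is symmetric, $0\preceq H\preceq I$ and $H(z-Pz)=0$. If $C$ is disc-strongly convex with modulus $\kappa$ and $\kappa d\le2$, then*

$$\|Hv\wedge Hw\|\le e^{-\kappa d/4}\|v\wedge w\|\qquad\forall v,w\in\mathbb R^m.$$

*Proof.* The map $I-P$ is the gradient of $\frac12\operatorname{dist}^2(\cdot,C)$, and $P$ is monotone, nonexpansive and constant on outer normal rays. This gives the first three assertions at points of differentiability, and hence in general.

For the last assertion we may assume $m\ge2$. Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $H$. First suppose that $H=DP(z)$, $d>0$ and $\mu_2>0$. Put $\nu=(z-Pz)/d$, and let $V\perp\nu$ be the plane spanned by corresponding eigenvectors. For $v\in V$, put $q(v)=P(z+v)-Pz=Hv+o(\|v\|)$. Then

$$\|d\nu+v-q(v)\|^2=\operatorname{dist}^2(z+v,C)=d^2+\langle(I-H)v,v\rangle+o(\|v\|^2).$$

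Expanding the left side gives

$$-2d\langle\nu,q(v)\rangle=\langle(H-H^2)v,v\rangle+o(\|v\|^2)\le(\mu_2^{-1}-1)\|Hv\|^2+o(\|v\|^2).$$

Choose $v_1,v_2,v_3\in V$ so that the $Hv_i$ have norm $s$ and form an equilateral triangle. The points $P(z+v_i)$ span a triangle in $C$ of inradius $s/2+o(s)$. Its incentre is within $(\mu_2^{-1}-1)s^2/(2d)+o(s^2)$ of the supporting hyperplane $Pz+\nu^\perp$. By hypothesis, this distance is at least $\kappa s^2/4+o(s^2)$. Thus $\mu_2\le1/(1+t)$, where $t=\kappa d/2$.

Consequently $\mu_1+\mu_2\le1+1/(1+t)$ at every point of differentiability. The sum of the two largest eigenvalues is a convex function of a symmetric matrix, so this bound holds on $\partial P(z)$ for every $z$. For $t\le1$ it gives $\mu_1\mu_2\le(1-t/4)^2\le e^{-t/2}$. ∎

A *path* is a Lipschitz map on $[0,1]$, and a *surface* is a Lipschitz map on $[0,1]^2$. For a surface, put $J\sigma=\|\partial_1\sigma\wedge\partial_2\sigma\|$ and $\operatorname{Area}(\sigma)=\int J\sigma$. For a Lipschitz field $X$, put $\int_\gamma X=\int\langle X(\gamma),\gamma'\rangle$. Stokes' formula, applied to mollifications of $X$, gives

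$$\Big|\int_{\partial\sigma}X\Big|\le2\operatorname{Lip}(X)\operatorname{Area}(\sigma). \tag{5}$$

A closed path $\gamma$ bounds the cone $\sigma(s,t)=(1-t)\gamma(0)+t\gamma(s)$, whose area is

$$\mathcal A(\gamma)=\tfrac12\int\|(\gamma-\gamma(0))\wedge\gamma'\|.$$

**Lemma 2.4.** *If $\gamma$ consists of a path of length at most $l$, followed by a segment of length $d$ back to the starting point, then $\mathcal A(\gamma)\le l\sqrt{2(l^2-d^2)}$.*

*Proof.* The segment contributes nothing. Parametrize the first part by arc length on $[0,l_0]$, and write $\gamma(l_0)-\gamma(0)=de$ with $\|e\|=1$. Then $\int\|\gamma'-e\|^2=2(l_0-d)$, so

$$w:=\int\|\gamma'-e\|\le\sqrt{2l_0(l_0-d)}\le\sqrt{2(l^2-d^2)}.$$

Since $\|\gamma(s)-\gamma(0)-se\|\le w$, the integrand defining $\mathcal A$ is at most $w+l_0\|\gamma'-e\|$. Hence $\mathcal A(\gamma)\le l_0w$. ∎

We call a map $F$ *$\varepsilon$-thin* on a ball if it is $(1+\varepsilon)$-Lipschitz there and $\operatorname{Area}(F\circ\sigma)\le\varepsilon\operatorname{Area}(\sigma)$ for every surface $\sigma$ in the ball. This property is invariant under conjugation by similarities. The constants in the next two lemmas may depend on $m$.

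**Lemma 2.5.** *Consider maps $F:B(0,3)\to\mathbb R^m$ that fix $\pm e$, where $\|e\|=1$.*

(i) *For each $\eta>0$ there is $\varepsilon>0$ such that, if $F$ is $\varepsilon$-thin, all its fixed points in $B(0,2)$ lie within $\eta$ of the line $\mathbb Re$.*

(ii) *There is $\omega\in(0,\frac1{10}]$ such that, if $F$ is $\omega^3$-thin and $\|x\|\le\omega$, then $\|Fx\|\le2\omega$ and $\operatorname{dist}(Fx,\mathbb Re)\le\omega/4$.*

*Proof.* Let $F$ be a uniform limit of $\varepsilon_j$-thin maps on a ball, with $\varepsilon_j\to0$. Then $F$ is nonexpansive. Line integrals converge along uniformly convergent paths with bounded Lipschitz constants, so (5) gives

$$\int_{F\circ\gamma}X=0\quad\text{for every closed path }\gamma\text{ in the ball and every linear }X. \tag{6}$$

If (i) fails, the Arzelà–Ascoli theorem gives such a limit with three noncollinear fixed points. Being nonexpansive, it fixes their whole triangle. This contradicts (6).

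The first bound in (ii) follows by adding the inequalities $\|Fx\mp e\|^2\le(1+\omega^3)^2\|x\mp e\|^2$. Suppose the second fails for every $\omega=1/j$, $j\ge10$. After rescaling, we have $j^{-3}$-thin maps $F_j$ on $B(0,3j)$ that fix $\pm je$, and points $x_j\in B(0,1)$ with $\operatorname{dist}(F_jx_j,\mathbb Re)>\frac14$. Comparing distances to $\pm je$ gives, on bounded sets,

$$\|F_jx\|^2+2j\,|\langle F_jx-x,e\rangle|\le\|x\|^2+O(1/j).$$

A subsequence therefore converges locally uniformly to a nonexpansive $F$ with $F0=0$ and $\langle Fx,e\rangle=\langle x,e\rangle$. Nonexpansiveness then forces $F(x+te)=Fx+te$ for all $x$ and $t$.

There are also a point $\bar x$ and a unit vector $f\perp e$ with $\langle F\bar x,f\rangle\ge\frac14$. Let $\gamma$ be the parallelogram with vertices $0,\bar x,\bar x+e,e$, and let $X(v)=\langle v,f\rangle e$. In (6), the two sides parallel to $\bar x$ cancel, and the other two contribute $\langle F\bar x,f\rangle$ and $0$. This is a contradiction. ∎

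A *continuum* is a nonempty compact connected set. We use three standard facts.

- The cluster set of a bounded sequence whose increments tend to zero is a continuum (Ostrowski's theorem).
- Each point of a continuum with more than one point lies in arbitrarily small subcontinua with more than one point.
- If a continuum meets both boundary hyperplanes of a closed slab, so does one of its subcontinua contained in the slab.

The last two follow from the boundary bumping and cut wire theorems [12, Chapter V].

**Lemma 2.6.** *There is $\varepsilon_0>0$ with the following property. Let $F:\mathbb R^m\to\mathbb R^m$ be continuous, and let $u^{j+1}=Fu^j$ be a bounded sequence with $u^{j+1}-u^j\to0$. If $F$ is $\varepsilon_0$-thin on a ball $B_0$ centred at a cluster point, then $\{u^j\}$ converges.*

*Proof.* Take $\omega$ from Lemma 2.5(ii), put $\eta=\omega/8$, and take $\varepsilon_0\le\omega^3$ as in Lemma 2.5(i). The cluster set $\Omega$ is a continuum of fixed points. Suppose that it is not a singleton.

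Call $(K,c,r)$ *admissible* if $K\subset\Omega$ is a continuum, $r>0$, and for some unit vector $e$,

$$c\pm re\in K\subset B(c,2r),\qquad B(c,3r)\subset B_0.$$

A small subcontinuum through the centre of $B_0$, with $c\pm re$ realizing its diameter, gives such a triple. For any admissible triple, Lemma 2.5(i) places $K$ within $\eta r$ of the line $c+\mathbb Re$. Since $K$ is connected, it meets $c+e^\perp$. So some cluster point is within $\eta r$ of $c$, and $\|u^j-c\|\le\omega r$ for some $j$.

We show that this situation repeats at the next index on a smaller scale. Normalize $c=0$ and $r=1$, and put $t=\langle u^{j+1},e\rangle$. By Lemma 2.5(ii), $|t|\le\frac15$ and $\|u^{j+1}-te\|\le\omega/4$. Choose a subcontinuum $K'\subset K$ in the slab $|\langle x,e\rangle-t|\le\frac12$ that contains points $q_\pm$ of the two boundary hyperplanes. Put $c'=\frac12(q_++q_-)$ and $r'=\frac12\|q_+-q_-\|$. Then

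$$\tfrac12\le r'\le\tfrac12+\eta,\qquad\|c'-te\|\le\eta,\qquad K'\subset B(c',\tfrac12+2\eta).$$

It follows that $B(c',3r')\subset B(0,3)$, that $(K',c',r')$ is admissible, and that $\|u^{j+1}-c'\|\le3\omega/8\le\omega r'$.

By induction, successive iterates lie in nested balls whose radii decrease geometrically. The sequence converges, contrary to our supposition. ∎

## 3. Main Results

**Assumption 3.1.**

(A1) $A$ is pseudomonotone on $\mathbb R^m$.

(A2) $A$ is $L$-Lipschitz on $\mathbb R^m$ for some $L>0$.

(A3) $C$ is nonempty, compact and convex, and $T=2P_C-I$.

Under (A3), the first algorithm of [2] takes the following form.

**Algorithm 1.**

**Step 0.** Take $x^{-1},x^0,y^0\in\mathbb R^m$, $\rho,\delta\in(0,1)$ and $\lambda_{-1}>0$. Start with $k=0$.

**Step 1.** Let $\lambda_k=\lambda_{k-1}$ if $\lambda_{k-1}\|Ax^{k-1}-Ay^k\|\le\rho\|x^{k-1}-y^k\|$, and let $\lambda_k=\delta\lambda_{k-1}$ otherwise. Obtain $y^{k+1}$ and $x^{k+1}$ from (4) with $\lambda=\lambda_k$.

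**Step 2.** Increase $k$ by one and return to Step 1.

**Theorem 3.2.** *Assume (A3) and fix $\rho,\delta\in(0,1)$. The following are equivalent.*

(a) *$C$ is disc-strongly convex.*

(b) *For every $A$ satisfying (A1) and (A2), there is $\bar\lambda>0$ such that every sequence $\{x^k\}$ generated by Algorithm 1 with $\lambda_{-1}\le\bar\lambda$ converges.*

(c) *The same holds for every monotone Lipschitz $A$.*

If $\lambda_{-1}L\le\rho$, the test in Step 1 always succeeds, so it suffices to study (4). Clearly (b) implies (c). Theorem 3.3 shows that (a) implies (b), and Theorem 3.6 shows that (c) implies (a).

### 3.1. Sufficiency

To treat (2) and (4) together, we allow a predictor step $\alpha\in[0,\lambda]$ and put

$$Gx=A(x-\alpha Ax),\qquad\Gamma x=P(x-\lambda Gx).$$

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and that $C$ is disc-strongly convex. There is $\bar\lambda>0$, depending only on $A$ and $C$, with the following property. Let $0<\lambda\le\bar\lambda$ and $0\le\alpha\le\lambda$, with $\alpha=\lambda$ if $A$ has a zero in $C$. Then, for every $x^0\in\mathbb R^m$, the sequence $x^{k+1}=\Gamma x^k$ converges to a point $\bar x\in C$, and*

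$$\langle A\bar x,x-\bar x\rangle\ge-\alpha L\|A\bar x\|\,\|x-\bar x\|\qquad\forall x\in C. \tag{7}$$

*Proof.* We always take $\lambda L\le\frac12$. Then

$$\|Gx-Ax\|\le\alpha L\|Ax\|,\qquad\operatorname{Lip}(G)\le2L,\qquad\operatorname{Lip}(\Gamma)\le1+2\lambda L. \tag{8}$$

A limit $\bar x$ is fixed by $\Gamma$, so $\langle G\bar x,x-\bar x\rangle\ge0$ on $C$. Together with (8), this gives (7). It remains to prove convergence.

If $Az=0$ for some $z\in C$, the classical argument of [1, 2] applies. Pseudomonotonicity gives $\langle Ay^{k+1},y^{k+1}-z\rangle\ge0$, and hence

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\lambda^2(1-\lambda^2L^2)\|Ax^k\|^2.$$

Each cluster point is thus a zero of $A$ in $C$. Using it as $z$ proves convergence.

From now on, $A$ has no zero in $C$. Put

$$a=\min_C\|A\|>0,\qquad b=\max_C\|A\|,\qquad\Delta=\operatorname{diam}C.$$

For the orbit of $x^0=x$, put $d_k=x^{k+1}-x^k$ and $\ell_n(x)=\sum_{k<n}\|d_k\|$. Whenever $x^k\in C$, (8) and the projection inequality give

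$$a/2\le\|Gx^k\|\le2b,\qquad\|d_k\|\le2\lambda b,\qquad\|d_k\|^2\le-\lambda\langle Gx^k,d_k\rangle. \tag{9}$$

All constants below are independent of $\lambda$, $\alpha$, $n$ and the starting point. We proceed through four claims.

**Claim 1:** *For each $\varepsilon>0$ there is $K_\varepsilon$ such that, for all small $\lambda$,*

$$\ell_n(x)\le K_\varepsilon+\varepsilon\lambda n\qquad\forall x\in C,\ n\ge0.$$

Problem (1) has a solution $x^*$ by Brouwer's theorem. By pseudomonotonicity, $g(x)=\langle Ax,x-x^*\rangle$ is nonnegative on $C$. If $g(x)=0$, pseudomonotonicity also gives $\langle Ax^*,x^*-x\rangle\ge0$. So the zeros of $g$ in $C$ lie in the face

$$\{x\in C:\langle Ax^*,x-x^*\rangle=0\}.$$

Since $Ax^*\ne0$, this convex set lies in the boundary of $C$ and cannot contain a disc. It therefore lies on a line $x^*+\mathbb Re$, with $\|e\|=1$.

Let $\eta=\varepsilon^2/(3b)$, and choose a smooth $h:\mathbb R\to\mathbb R^m$ with $\|h(t)-A(x^*+te)\|<\eta$ for all $t$. For $w\perp e$, define

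$$\psi(x^*+te+w)=\int_0^t\langle h(s),e\rangle\,ds+\langle h(t),w\rangle.$$

Then $\nabla\psi(x^*+te)=h(t)$. Hence $g$ is positive on the compact subset of $C$ where $\|A-\nabla\psi\|\ge\eta$. So $\|A-\nabla\psi\|\le\eta+Kg$ on $C$ for some $K$.

By (8), (9) and the nonexpansiveness of $P$,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\lambda g(x^k)+O(\lambda^2),$$

$$\|d_k\|^2/\lambda\le\psi(x^k)-\psi(x^{k+1})+2\lambda b\big(\eta+Kg(x^k)\big)+O(\lambda^2).$$

With $W=\psi+bK\|\cdot-x^*\|^2$, we obtain for small $\lambda$

$$\|d_k\|^2/\lambda\le W(x^k)-W(x^{k+1})+\varepsilon^2\lambda.$$

Summing, and using $\|d_k\|\le\varepsilon\lambda/2+\|d_k\|^2/(2\varepsilon\lambda)$, proves Claim 1.

**Claim 2:** *Put $\beta=\kappa a/16$ and $K_1=16L/a+\kappa/4$, and let $\lambda$ be small. For every path $\gamma$ and every surface $\sigma$ in $\mathbb R^m$, almost everywhere,*

$$\|(\Gamma^n\circ\gamma)'\|\le\exp\big(2\lambda L+2n\lambda^2L^2+K_1\ell_n(\gamma)\big)\|\gamma'\|, \tag{10}$$

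$$J(\Gamma^n\circ\sigma)\le5\exp\big(K_1\ell_n(\sigma)-\beta\lambda n\big)\,J\sigma. \tag{11}$$

We require $\lambda\kappa b\le1$ and $4\lambda L^2\le\beta$. Write $\sigma$ for either the path or the surface. Fix a parameter at which all the maps $\Gamma^k\circ\sigma$, $A\circ\Gamma^k\circ\sigma$ and $G\circ\Gamma^k\circ\sigma$ are differentiable. Almost every parameter has this property. Let $\{x^k\}$ be the corresponding orbit, and let $V_k$ be the range of $D(\Gamma^k\circ\sigma)$.

By Lemma 2.1, the passage from $V_k$ to $V_{k+1}$ is given by $H_kE_k$, where

$$E_k=I-\lambda M_k(I-\alpha M_k'),$$

with $M_k'\in\partial A(x^k)$, $M_k\in\partial A(x^k-\alpha Ax^k)$ and $H_k\in\partial P(x^k-\lambda Gx^k)$. For $k=0$ we use only $\|H_0E_0\|\le1+2\lambda L\le2$.

Let $k\ge1$ and $v\in V_k$. By Lemma 2.3, $v$ is orthogonal to $d_{k-1}+\lambda Gx^{k-1}$. Therefore

$$|\langle Gx^k,v\rangle|\le(\lambda^{-1}+2L)\|d_{k-1}\|\|v\|\le2\lambda^{-1}\|d_{k-1}\|\|v\|.$$

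Lemma 2.2 and (9) now give

$$\|v-\lambda M_kv\|^2\le\big(1+16L\|d_{k-1}\|/a+\lambda^2L^2\big)\|v\|^2,$$

and so

$$\|E_kv\|\le\exp\big(8L\|d_{k-1}\|/a+2\lambda^2L^2\big)\|v\|\qquad\forall v\in V_k.$$

Since $\|H_k\|\le1$, this proves (10).

The distance from $x^k-\lambda Gx^k$ to $C$ equals $\|d_k+\lambda Gx^k\|$. It is at least $\lambda a/2-\|d_k\|$ and at most $2\lambda b\le2/\kappa$. By Lemma 2.3, $H_kE_k$ multiplies areas in $V_k$ by at most

$$\exp\big(16L\|d_{k-1}\|/a+\kappa\|d_k\|/4+4\lambda^2L^2-2\beta\lambda\big).$$

Multiplying these factors for $1\le k<n$ and using $4e^{\beta\lambda}\le4e^{1/16}<5$ proves (11).

**Claim 3:** *For small $\lambda$, every orbit satisfies $\sum_k\|d_k\|^2<\infty$.*

Apply Claim 1 with $\varepsilon=\beta/(2K_1)$. By (11), every surface in $C$ satisfies

$$\operatorname{Area}(\Gamma^j\circ\sigma)\le K_2e^{-\beta\lambda j/2}\operatorname{Area}(\sigma).$$

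For a path $\gamma$ in $C$, put $I_j(\gamma)=\int_{\Gamma^j\circ\gamma}G$. If $\gamma$ is closed, its cone lies in $C$, so (5) gives

$$\sum_{j\ge0}|I_j(\gamma)|\le\frac{K_3}{\lambda}\,\mathcal A(\gamma). \tag{12}$$

Discarding the first term of the orbit, assume $x^0\in C$. Put $S_n=\sum_{k<n}\|d_k\|^2$, and let $\Pi$ be the closed polygon $x^0,x^1,\dots,x^n,x^0$. By (8) and (9),

$$\int_{[x^k,x^{k+1}]}G\le\langle Gx^k,d_k\rangle+L\|d_k\|^2\le-\frac{\|d_k\|^2}{2\lambda}.$$

Hence

$$|I_0(\Pi)|\ge\frac{S_n}{2\lambda}-2b\Delta. \tag{13}$$

We next compare $\Pi$ with its image. Let $\gamma_k$ be $\Gamma\circ[x^k,x^{k+1}]$ followed by $[x^{k+2},x^{k+1}]$. Let $\gamma_*$ be the concatenation of

$$[x^0,x^n],\qquad[x^n,x^{n+1}],\qquad\Gamma\circ[x^n,x^0],\qquad[x^1,x^0].$$

These are closed paths in $C$, and additivity of line integrals gives

$$I_{j+1}(\Pi)-I_j(\Pi)=I_j(\gamma_*)+\sum_{k<n}I_j(\gamma_k).$$

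By (12), $I_j(\Pi)\to0$ as $j\to\infty$. Summing over $j$, we obtain

$$|I_0(\Pi)|\le\frac{K_3}{\lambda}\Big(\mathcal A(\gamma_*)+\sum_{k<n}\mathcal A(\gamma_k)\Big). \tag{14}$$

The path $\gamma_*$ has length at most $5\Delta$, so $\mathcal A(\gamma_*)$ is bounded. To $\gamma_k$ we apply Lemma 2.4, with $l_k=(1+2\lambda L)\|d_k\|$ and closing segment of length $\|d_{k+1}\|$. We have

$$\sum_{k<n}l_k^2\le4S_n,\qquad\sum_{k<n}\big(l_k^2-\|d_{k+1}\|^2\big)\le6\lambda LS_n+\Delta^2.$$

Combining (13), (14) and the Cauchy–Schwarz inequality gives

$$S_n\le K_4\Big(1+\sqrt{S_n(6\lambda LS_n+\Delta^2)}\Big).$$

If $6\lambda LK_4^2<1$, this bounds $S_n$ independently of $n$.

**Claim 4:** *For small $\lambda$, every orbit converges.*

Take $\varepsilon_0$ from Lemma 2.6. Fix $t_0>0$ with $5e^{-\beta t_0}<\varepsilon_0$, and put $N=\lceil t_0/\lambda\rceil$. For small $\lambda$,

$$\exp(2\lambda L+2N\lambda^2L^2)<1+\varepsilon_0.$$

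By Claim 3, $d_k\to0$, so any cluster point $p$ of $\{x^{Nj}\}$ is fixed by $\Gamma$. The continuous function $\ell_N$ vanishes at $p$. By (10) and (11), $\Gamma^N$ is therefore $\varepsilon_0$-thin on a small ball centred at $p$. Lemma 2.6 shows that $\{x^{Nj}\}$ converges. Since $d_k\to0$, so does $\{x^k\}$. ∎

Taking $\alpha=0$ gives the following result.

**Corollary 3.4.** *Suppose that Assumption 3.1 holds, that $C$ is disc-strongly convex, and that $A$ has no zero in $C$. For all sufficiently small $\lambda>0$, the gradient projection algorithm (2) converges from every starting point to a solution of (1).*

**Remark 3.5.** The solution need not be unique. The absence of zeros cannot be dropped, as the rotation by a right angle on the unit disc of $\mathbb R^2$ shows.

### 3.2. Necessity

**Theorem 3.6.** *Let $C$ be a nonempty compact convex set that is not disc-strongly convex. There is a monotone $4$-Lipschitz mapping $A$ on $\mathbb R^m$, equal on $C$ to the gradient of a strictly convex function, such that (4) has a nonconvergent orbit for each $\lambda=4^{-i}$, $i\ge1$.*

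*Proof.* There are discs $D_j\subset C$ with centres $c_j$, planes $V_j$ and radii $r_j$ such that the distance $h_j$ from $c_j$ to the boundary of $C$ is at most $r_j^2/j$. Replacing $r_j$ by $\min\{r_j,j^{-1/4}\}$, we obtain

$$r_j\to0,\qquad h_j=o(r_j^2). \tag{15}$$

Let $\nu_j$ be an outer unit normal at a boundary point nearest to $c_j$. Then $\langle\nu_j,x-c_j\rangle\le h_j$ on $C$. Since $D_j$ is symmetric about $c_j$,

$$\langle\nu_j,x-p\rangle\le2h_j\qquad\forall x\in C,\ p\in D_j. \tag{16}$$

Passing to a subsequence and translating, assume $c_j\to0$ and $\nu_j\to\nu$. Then $\langle\nu,x\rangle\le0$ on $C$.

Let $R_j$ be a rotation by a right angle in $V_j$ that fixes $V_j^\perp$, and let $Q$ be the projection onto $B(0,1)$. Define

$$N_j(u)=R_ju+u-Qu.$$

This map is monotone and $2$-Lipschitz, with $N_j(0)=0$ and $\|N_j(u)\|\ge\|u\|$. For $\|u\|\ge2$, it satisfies $\langle DN_j(u)v,v\rangle\ge\frac12\|v\|^2$.

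**Claim 1:** *Let $0<\tau\le\frac12$. There are $q\in(0,1)$ and $\theta\in(0,\tau/6]$, independent of $j$, and a circle $\Sigma_j\subset V_j$ centred at $0$ with radius in $(1,2]$, such that*

$$\operatorname{dist}(u,\Sigma_j)\le\theta\ \Longrightarrow\ \operatorname{dist}(u-\tau N_j(u),\Sigma_j)\le q\theta.$$

Identify $V_j$ with $\mathbb C$. For $u\in V_j$ with $|u|>1$, the map $I-\tau N_j$ multiplies $u$ by $1-\tau(1-1/|u|)-\mathrm i\tau$. It preserves the circle of radius $\varrho$ determined by $1-\tau(1-1/\varrho)=\sqrt{1-\tau^2}$, and $1<\varrho\le2$.

The vector $(\|P_{V_j}u\|-\varrho,\ u-P_{V_j}u)$ has norm $\operatorname{dist}(u,\Sigma_j)$. In these coordinates, $I-\tau N_j$ induces a smooth map near the origin, which it fixes. Its derivative there is diagonal, with entries $(1-\tau)\sqrt{1-\tau^2}+\tau^2$ and $\sqrt{1-\tau^2}-\tau$. Both lie in $(0,1)$, which proves Claim 1.

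We now construct $A$, starting from

$$A_0x=-\nu+\min\{\|x\|,1\}\,x.$$

This is the $2$-Lipschitz gradient of a strictly convex function. The balls $B_\lambda=B(\lambda\nu,\lambda/2)$, for $\lambda=4^{-i}$, are disjoint from each other and from $C$. We modify $A_0$ in each of them.

Fix such a $\lambda$. Put $s_j=r_j/2$ and $\bar y_j=c_j-\lambda A_0c_j$, so that $\bar y_j\to\lambda\nu$. Define

$$A_jy=-(1-\lambda^2)\nu_j+\lambda s_jN_j\big((y-\bar y_j)/s_j\big).$$

Let $\chi$ equal $1$ on $B_\lambda'=B(\lambda\nu,e^{-12}\lambda/2)$ and $0$ outside $B_\lambda$. In between, let

$$\chi(y)=\frac1{12}\log\frac{\lambda}{2\|y-\lambda\nu\|}.$$

**Claim 2:** *For large $j$, the map $\chi(A_j-A_0)$ is $6\lambda$-Lipschitz, and $\widetilde A=A_0+\chi(A_j-A_0)$ satisfies $\langle D\widetilde A\,v,v\rangle\ge0$ for all $v$, almost everywhere.*

On $B_\lambda$, the maps $A_0$ and $A_j$ have Lipschitz constants at most $3\lambda$ and $2\lambda$, and $(A_j-A_0)(\lambda\nu)\to0$. For large $j$, we therefore have $\|A_jy-A_0y\|\le6\lambda\|y-\lambda\nu\|$ on $B_\lambda\setminus B_\lambda'$. On this shell, the last term of

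$$D\widetilde A=(1-\chi)DA_0+\chi DA_j+(A_j-A_0)\nabla\chi^{\top}$$

has norm at most $\lambda/2$. Once $B(\bar y_j,2s_j)\subset B_\lambda'$, the symmetric parts of $DA_0$ and $DA_j$ are both at least $\frac\lambda2I$ on the shell. Off the shell, $\widetilde A$ equals one of the monotone maps $A_0$, $A_j$. Both assertions follow.

**Claim 3:** *For large $j$, iteration (4) with the mapping $\widetilde A$ and step $\lambda$ has a nonconvergent orbit in $C$ whose predictors all lie in $B_\lambda'$.*

Apply Claim 1 with $\tau=\lambda^2$. Let $x=c_j+s_ju\in C$ with $\operatorname{dist}(u,\Sigma_j)\le\theta$. The terms $o(1)$ below tend to zero as $j\to\infty$, uniformly in $u$.

The Lipschitz constant of $A_0$ on $B(c_j,3s_j)$ tends to zero. So the predictor is $y=\bar y_j+s_j(u+o(1))$, which lies in $B_\lambda'$ for large $j$. The next iterate is then

$$x^+=P\big(w+\lambda(1-\lambda^2)\nu_j\big),\qquad w=c_j+s_j\big(u-\tau N_j(u)+o(1)\big).$$

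For $p\in D_j$, the projection inequality and (16) give $\|x^+-p\|^2\le\|w-p\|\|x^+-p\|+2h_j$. Hence

$$\|x^+-p\|\le\|w-p\|+\sqrt{2h_j}.$$

Take $p=c_j+s_j\xi$, where $\xi\in\Sigma_j$ is nearest to $u-\tau N_j(u)$, and write $x^+=c_j+s_ju^+$. By Claim 1 and (15), for large $j$,

$$\|u^+-\xi\|\le q\theta+o(1)\le\theta,\qquad\|u^+-u\|\ge\tau\|N_j(u)\|-2\theta\ge\tau/2.$$

So an orbit starting on $c_j+s_j\Sigma_j$ stays within $s_j\theta$ of this circle, and each of its steps has length at least $s_j\tau/2$. This proves Claim 3.

For each $\lambda=4^{-i}$, choose $j$ as in Claims 2 and 3, and add all the resulting corrections to $A_0$. The sum $A$ has Lipschitz constant at most $2+6\sum_{i\ge1}4^{-i}=4$. The supports of the corrections are disjoint, so the symmetric part of $DA$ is positive semidefinite almost everywhere, and $A$ is monotone. Finally, $A=A_0$ on $C$, and each orbit from Claim 3 is an orbit for $A$. ∎

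## 4. Examples

**Example 1 (sets satisfying the criterion).** Every strongly convex set is disc-strongly convex, because a disc contains a diameter. This covers the ellipsoid of [2]. Every compact convex subset of $\mathbb R^2$ qualifies, because there a disc is a ball of bounded radius.

The cylinder $x_1^2+x_2^2\le1$ in $\mathbb R^3$ has modulus $\frac12$. Indeed, every disc in it has a horizontal diameter, so $c_1^2+c_2^2+r^2\le1$. Intersections preserve a common modulus. Hence Theorem 3.3 and Corollary 3.4 apply to

$$\{x\in\mathbb R^3:x_1^2+x_2^2\le1,\ x_1^2+x_3^2\le1\},$$

whose boundary is covered by segments, apart from two points.

**Example 2 (smooth bodies).** A convex body with $C^2$ boundary is disc-strongly convex if and only if at most one principal curvature vanishes at each boundary point.

If two vanish, a tangent disc of radius $r$ in their plane enters $C$ after an inward shift of size $o(r^2)$. Conversely, if the criterion fails, take discs as in (15) and (16), with $c_j\to p$ and $V_j\to V$. By (16), $V$ is tangent at $p$. For unit vectors $v_j\in V_j$ tending to $v$, the inclusion $c_j+r_jv_j\in C$ and Taylor's formula give $\frac12r_j^2(\mathrm{II}_p(v,v)+o(1))\le2h_j$. So the second fundamental form $\mathrm{II}_p$ vanishes on $V$.

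In particular, Theorem 3.6 applies to the smooth, strictly convex body $x_1^4+x_2^4+x_3^4\le1$.

**Example 3 (failure for every small step).** Suppose that the boundary of $C$ contains a disc, as it does for the polytope of [2] when $m\ge3$. After a similarity, we can use coordinates $(u,t,w)\in\mathbb C\times\mathbb R\times\mathbb R^{m-3}$ in which $C\subset\{t\ge0\}$ and the disc is $\{(u,0,0):|u|\le1\}$. Let $Q$ and $\pi$ be the projections onto $\{|u|\le1\}$ and $[-1,1]$, and put

$$A(u,t,w)=\big(\mathrm i\,\pi(t)Qu+2\min\{|u|,1\}u,\ 1+t,\ w\big).$$

This map is Lipschitz. With $s=\min\{|u|,1\}$, the quadratic form of its derivative is almost everywhere at least $s|\dot u|^2-s|\dot u||\dot t|+\dot t^2\ge0$. So $A$ is monotone.

Let $0<\lambda\le\frac14$, $|u|\le1$ and $g=1-2\lambda|u|\in[\frac12,1]$. Before the projection, (4) sends $(u,0,0)$ to $(\mu u,-\lambda(1-\lambda),0)$, where

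$$\mu=1-2\lambda g^2|u|+\mathrm i\lambda^2g,\qquad|\mu|^2\le1-\lambda g^2(2|u|-\lambda^3).$$

Thus $|\mu u|\le1$, and the next iterate is $(\mu u,0,0)$. Since $\mu\notin\{0,1\}$, an orbit with $u^0\ne0$ never reaches the origin and has no other possible limit. But $|\mu|\to\sqrt{1+\lambda^4}>1$ as $u\to0$. So no such orbit converges, for any $\lambda\in(0,\frac14]$.

**Example 4 (the limit can be inexact).** Let $C=[-1,1]\times\{0\}$ and $A(s,t)=(s+t,\,1+s+t)$. The solution of (1) is the origin. For $\lambda<\frac13$, iteration (4) converges to $(\lambda/(1-2\lambda),0)$. So the order of the error in (7) cannot be improved.

## 5. Conclusion

For $T=2P_C-I$ with $C$ compact and convex, the first algorithm of Dinh and Linh converges on every pseudomonotone Lipschitz problem, for small enough steps, exactly when $C$ is disc-strongly convex. Their ellipsoid and their polytope (for $m\ge3$) fall on opposite sides of this criterion. On disc-strongly convex sets, and for such mappings without feasible zeros, omitting the predictor keeps convergence and makes the limit an exact solution. Our proof gives neither an explicit step bound nor a rate, and we have not treated general nonexpansive mappings $T$.
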